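# THE COMPLEXITY OF THE RANDOM KNAPSACK PROBLEM: LOWER BOUNDS FOR INDEPENDENT COEFFICIENTS

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** Let all weights and profits of a knapsack problem with $n$ items be drawn independently from one continuous distribution, and let the capacity be uniform. Under the randomized exponential time hypothesis, there is a distribution for which every exact algorithm needs expected time $2^{\Omega(\sqrt n)}$ for infinitely many $n$. Lifschitz's bound $e^{2\sqrt n}$ is then optimal among all exact algorithms, up to a constant factor in the exponent. In the same sense and under the same hypothesis, the optimal exponent is found for every modulus of continuity that decreases more slowly than all powers. With no hypothesis, the problem is shown to be NP-hard on the average for one efficiently samplable density.

Knapsack problems with independent weights and profits are the standard example of an NP-hard problem that becomes easy on random data. Since one seldom knows the distribution of the data, it is natural to ask how much of this effect is due to independence alone. Lifschitz [1] proved that a simple dominance rule leaves about $e^{2\sqrt n}$ vectors to be examined, on the average, whatever the continuous distribution of the coefficients. He hoped that this would indicate the behavior of more elaborate methods.

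Later work obtained much better bounds for particular classes of distributions. Goldberg and Marchetti-Spaccamela [2] treated the uniform distribution. Beier and Vöcking [3] showed that the algorithm of Nemhauser and Ullmann [4] takes polynomial expected time if the profits lie in $[0,1]$ and have a bounded density; see [5], [6] for sharper estimates. The familiar hard random problems, such as those of Chvátal [7] and of Impagliazzo and Naor [8], have profits equal to weights. General constructions of hard distributions were given by Li and Vitányi [9] and, within Levin's theory [10], by Livne [11], but they do not produce independent coefficients. To our knowledge, no superpolynomial lower bound for general algorithms has been derived in the model of [1] from a standard complexity hypothesis.

In this paper we prove such bounds. Under the randomized exponential time hypothesis, the exponent $\sqrt n$ belongs to the problem itself, and no exact algorithm improves its order for all distributions. The passage from this exponent to polynomial time is governed by the modulus of continuity of the distribution. Our hard distributions are artificial, but a distribution of a single number is all that we are free to choose.

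The idea is to concentrate the distribution on about $\sqrt n$ short intervals. Most of these intervals then contain both the weight and the profit of some item. Reduced costs decide all other items, as in Gomory's group relaxation [12], and a subset sum problem remains. We control its numbers, but its target is random. We therefore use a version of Karp's encoding by digits [13] that works for random targets. A related passage from set cover to sums of vectors appears in the work of Guruswami, Micciancio and Regev [14] on the covering radius of codes.

**1.** A knapsack problem is given by weights $a_1,\dots,a_n$, profits $c_1,\dots,c_n$ and a capacity $w$. For a set $X$ of items write $a(X)=\sum_{i\in X}a_i$, and similarly for other sequences. The task is to

$$\text{maximize } c(X)\quad\text{subject to: } a(X)\le w,\quad X\subseteq\{1,\dots,n\}.$$

For a distribution $\mu$ on $[0,1)$, define the random problem $K(n,\mu)$ as follows. All $a_i,c_i$ have distribution $\mu$, the capacity is uniform on $[0,n)$, and these $2n+1$ numbers are independent. Each is then truncated to $n$ binary places.

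Algorithms may use random bits, and time is measured in bit operations. An algorithm is *exact* if it always returns an optimal set.

A *modulus* is a nondecreasing function $\omega$ on $(0,1]$ such that $\omega(1)=1$ and $\omega(\tau/2)\ge\omega(\tau)/2$. It is *slow* if $\omega(\tau)/\tau^\alpha\to\infty$ as $\tau\to0$ for every $\alpha>0$. We say that $\mu$ *obeys* $\omega$ if every dyadic interval $[j2^{-b},(j+1)2^{-b})$ has mass at most $\omega(2^{-b})$. Define

$$\kappa(n)=\max\{k\in\mathbf Z_{\ge0}:\ k\le\sqrt n,\ \ k\le n\,\omega(2^{-k})\}.$$

A *$d$-sparse formula* is a conjunction of nonempty clauses of at most three literals in which every variable occurs in at most $d$ clauses. We use two hypotheses about randomized algorithms with bounded error.

*ETH.* For some $d$ and $\delta>0$, satisfiability of $d$-sparse formulas with $k$ variables cannot be decided in time $O(2^{\delta k})$.

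*Gap-ETH.* For some $d$ and $0<\delta<1$, time $O(2^{\delta k})$ does not suffice to distinguish satisfiable $d$-sparse formulas with $k$ variables from those in which every assignment violates at least $\delta k$ clauses.

The first is the usual randomized exponential time hypothesis, by the sparsification lemma [15]. The second is its gap version [16], [17], with occurrences bounded as in [18].

**THEOREM 1.** (a) *There is an absolute constant $C$ such that, if $\mu$ obeys $\omega$, the Nemhauser–Ullmann algorithm solves $K(n,\mu)$ in expected time at most $Cn^C2^{C\kappa(n)}$.*

(b) *Assume ETH. There is $\gamma>0$ with the following property. For every slow modulus $\omega$ there is a continuous distribution $\mu$ obeying $\omega$ such that every exact algorithm has expected time at least $2^{\gamma\kappa(n)}$ on $K(n,\mu)$ for infinitely many $n$.*

The distribution in (b) depends neither on $n$ nor on the algorithm. Taking $\omega\equiv1$, we obtain the following.

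**COROLLARY.** *Under ETH there is a continuous distribution $\mu$ such that every exact algorithm has expected time at least $2^{\gamma\lfloor\sqrt n\rfloor}$ on $K(n,\mu)$ for infinitely many $n$.*

If $\omega(\tau)=O(\tau^\alpha)$ for some $\alpha>0$, then $\kappa(n)=O(\log n)$ and (a) gives polynomial time. If $\omega$ is slow, then $\kappa(n)/\log n\to\infty$: for any fixed $C$ and $k=\lceil C\log_2n\rceil$ we eventually have $n\omega(2^{-k})\ge\sqrt n\ge k$. Thus Hölder continuity guarantees polynomial expected time and, under ETH, no slow modulus does.

For $\omega(\tau)=(1+\alpha^{-1}\ln(1/\tau))^{-\alpha}$ with $\alpha\ge1$, the exponent $\kappa(n)$ has order $n^{1/(1+\alpha)}$. So every positive power of $n$ up to $\sqrt n$ occurs.

The distribution in Theorem 1 is obtained by diagonalization. The next one is explicit. Call a problem with input distributions $D_1,D_2,\dots$ *easy on the average* if some algorithm, given $n$, $\eta>0$ and an input from $D_n$, runs in time polynomial in $n$ and $1/\eta$ and errs with probability at most $\eta$. The probability is over the input and the random bits. For decision problems this is the class HeurBPP of [19].

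**THEOREM 2.** *There is a distribution $\nu$ with a density, whose first $n$ binary digits can be sampled in time polynomial in $n$, with the following property. If finding an optimal set for $K(n,\nu)$ is easy on the average, then every language in NP is easy on the average under every polynomial time samplable sequence of distributions.*

A large expected time might be caused by rare inputs. If the distribution may depend on $n$, the stronger hypothesis gives hardness on almost all inputs, even with a fixed capacity.

**THEOREM 3.** *Assume Gap-ETH. There is $\gamma>0$ such that for every algorithm there are infinitely many $n$, each with a continuous distribution $\mu_n$, for which the following holds. On $K(n,\mu_n)$ with the capacity replaced by $n/32$, the algorithm returns an optimal set within $2^{\gamma\sqrt n}$ steps with probability less than $2^{-\gamma\sqrt n}$.*

**2.** We begin with the upper bound. A set $X$ is *dominated* if some $Y$ has $a(Y)\le a(X)$ and $c(Y)\ge c(X)$, with at least one inequality strict. Among undominated sets having the same weight and the same profit, keep the one with the least $\sum_{i\in X}2^i$. Let $\mathcal P$ be the resulting family.

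The Nemhauser–Ullmann algorithm builds these families for all initial segments of the list of items. Its time is their total size multiplied by a polynomial in $n$ [6, Theorem 4].

**LEMMA 1.** *Let the weights be fixed and nonnegative. Let the profits be independent and identically distributed in $[0,1)$, and let every dyadic interval of length $2^{-k}$ have probability at most $p$. Then*

$$E|\mathcal P|\le\min\{e^{2\sqrt n},\ n2^ke^{4np}\}.$$

The first estimate is that of [1], with ties allowed. For a density bounded by $\phi$, the second gives the estimate $O(\phi n^2)$ of [5].

**PROOF.** A family *shatters* $S$ if every subset of $S$ is the intersection of $S$ with a member of the family. By Pajor's lemma [20], a finite family shatters at least as many sets as it has members.

Let $\mathcal P$ shatter $S$. Suppose that distinct $i,j\in S$ satisfy $a_i\ge a_j$ and $c_i\le c_j$; if both are equalities, name them so that $i>j$. Some $X\in\mathcal P$ contains $i$ but not $j$, and exchanging $i$ for $j$ contradicts the definition of $\mathcal P$. Hence the weights in $S$ are distinct, and the profits increase strictly with them. This has probability at most $1/|S|!$, so

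$$E|\mathcal P|\le\sum_s\frac1{s!}\binom ns\le\Big(\sum_s\frac{n^{s/2}}{s!}\Big)^2=e^{2\sqrt n}.$$

For the second estimate put $\tau=2^{-k}$. Let $\mathcal P_j$ consist of the members of $\mathcal P$ with profit in $[j\tau,(j+1)\tau)$. Fix a set $S$ of size $s$ and the profits outside $S$. For $y\ge0$, let $g(y)$ be the greatest profit of a set disjoint from $S$ with weight at most $y$.

Suppose that $\mathcal P_j$ shatters $S$, and let $y$ be the greatest weight of a member of $\mathcal P_j$. Since this member is undominated, every set of weight at most $y$ has profit less than $(j+1)\tau$. Every $U\subseteq S$ is the intersection of $S$ with a member of $\mathcal P_j$. Therefore $a(U)\le y$ and

$$j\tau\le c(U)+g(y-a(U))<(j+1)\tau. \tag{1}$$

Consider the vector with the $s+1$ components $\lfloor g(y)/\tau\rfloor$ and $\lfloor g(y-a_i)/\tau\rfloor$, $i\in S$. By (1) for $U=\emptyset$, its first component is $j$. By (1) for $U=\{i\}$, the vector confines each $c_i$, $i\in S$, to two dyadic intervals of length $\tau$.

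As functions of $y$, the components are nondecreasing, take integer values in $[0,n/\tau)$, and do not depend on the profits in $S$. So at most $(s+1)n/\tau$ vectors are possible. The expected number of $j$ for which $\mathcal P_j$ shatters $S$ is therefore at most

$$(s+1)n2^k(2p)^s\le n2^k(4p)^s.$$

Applying Pajor's lemma to each $\mathcal P_j$ and summing over $S$, we get $E|\mathcal P|\le n2^k(1+4p)^n$. ∎

To prove Theorem 1(a), condition on the weights and take $k=\kappa(n)+1$. If $k>\sqrt n$, the first estimate is at most $e^{2k}$. Otherwise $n\omega(2^{-k})<k$. Truncation does not change the masses of dyadic intervals of length $2^{-k}$, so the second estimate is at most $n2^ke^{4k}$. The same bounds hold for every initial segment of the items.

The first computation also covers the algorithm of [1] on truncated data. The vectors it generates correspond to the antichains of the exchange order just used, and they can be listed in polynomial time per vector. Its expected time is thus at most $n^{O(1)}e^{2\sqrt n}$ in the model of the Corollary.

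**3.** We now encode a formula by numbers. Let $\Phi$ be $d$-sparse, with variables numbered $0,\dots,k-1$ and clauses numbered $k,\dots,m-1$. Then $m\le(d+1)k$. We regard $0,\dots,m-1$ as the positions of digits in base $q$, where $q\ge8$ is a power of 2 and position 0 is the least significant.

For a literal $\ell$, let $S_\ell$ consist of the position of its variable and the positions of the clauses containing $\ell$. A *token* of $\ell$ is a pair $(\ell,r)$, where $0\le r<q^m$ and all digits of $r$ outside $S_\ell$ are zero. There are at most $2kq^{d+1}$ tokens. By the sum of tokens we mean the sum of their numbers $r$.

The following observation will be used in all three lower bounds.

(∗) *If $0\le t<q^m$ and the sets $S_\ell$ of certain literals cover all positions of nonzero digits of $t$, then $t$ is a sum of tokens, one for each of these literals.*

Indeed, give each nonzero digit to one literal that covers it. In particular, the $k$ true literals of a satisfying assignment represent every $t$.

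Call an integer $t\in[0,q^m)$ *good* if all its digits $t_0,\dots,t_{m-1}$ are at least 4.

**LEMMA 2.** *Let a good $t$ be the sum of $k$ tokens, repetitions allowed. Then there is exactly one token for each variable, and their literals form a satisfying assignment. Moreover, the token of variable $j$ has digit $t_j$ in position $j$.*

**PROOF.** Let $n_j$ be the number of the tokens with $j\in S_\ell$, and let $h_j$ be the carry into position $j$ in their addition. Then $h_0=0$ and

$$qh_{j+1}+t_j\le(q-1)n_j+h_j. \tag{2}$$

Since $t_j\ge4$, this gives $h_{j+1}\le h_j+n_j-1$, with strict inequality if $n_j=0$. Sum over $j<k$. As $\sum_{j<k}n_j=k$ and $h_k\ge0$, none of these inequalities is strict. Hence $n_j\ge1$, and so $n_j=1$, for all $j<k$. It follows that $h_0=\dots=h_k=0$, which proves the last assertion.

The literals are now known to be distinct, so $n_j\le3$ at each clause position. By (2) and induction, $h_j\le2$ throughout. Since $t_j\ge4$, (2) excludes $n_j=0$. Thus every clause contains one of the literals. ∎

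Fix $u>0$, $\rho>0$ and an integer $L\ge16n$. Call item $i$ *clear* if $|c_i/\rho-a_i|\ge u$. We say that it *carries* the token $(\ell,r)$ if it has been labeled with this token and

$$a_i,\ c_i/\rho\in[uz_i,\ uz_i+u/L)\quad\text{for an integer}\quad z_i\equiv1+Lr\pmod{L^2q^m}.$$

The labels are known to our reductions and are not part of the knapsack problem. Let $B$ be the set of clear items with $c_i/\rho>a_i$.

**LEMMA 3.** *Suppose that every item is clear or carries a token. Let $T_0$ be a set of $k$ carriers whose tokens have sum $t$, let $z=z(T_0)$, and let*

$$a(B)+u(z+\tfrac14)\le w<a(B)+u(z+\tfrac12). \tag{3}$$

*Then every optimal set contains exactly $k$ carriers, and their tokens have sum $t$.*

**PROOF.** By rescaling we may assume $u=\rho=1$. For every set $T$ of carriers, both $a(T)$ and $c(T)$ lie in $[z(T),z(T)+1/16]$. Hence $B\cup T_0$ is feasible and has profit at least $c(B)+z$.

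If the set of clear items in a feasible $X$ differs from $B$, then

$$c(X)-a(X)\le c(B)-a(B)-1+\tfrac1{16}.$$

By (3), $c(X)<c(B)+z$. So an optimal set has the form $B\cup T$, where $T$ consists of carriers.

Feasibility gives $z(T)<z+1/2$, and optimality gives $z(T)+1/16\ge z$. Hence $z(T)=z$. If the tokens of $T$ have sum $t'$, then

$$|T|+Lt'\equiv k+Lt\pmod{L^2q^m}.$$

Both sides are less than the modulus, and $|T|,k<L$. Therefore $|T|=k$ and $t'=t$. ∎

**4.** To prove Theorem 1(b), we insert a formula into the distant binary digits of a given distribution. Call a distribution *elementary of depth $b$* if it is uniform on a union of dyadic intervals of length $2^{-b}$ whose number is a power of 2. It is then also elementary of every greater depth.

Take $d,\delta$ from ETH. Let $\varepsilon\in(0,1)$ be a small rational number depending only on $\delta$, to be specified in Lemma 5. Choose $q$ and a positive integer $\lambda$ so that

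$$(1-4/q)^{d+1}(1-e^{-\lambda/2})\ge2^{-\varepsilon},$$

and put $H=8\lambda q^{d+1}$.

Fix an elementary distribution $\mu_0$ of depth $b_0$. Let $\Phi$ be a $d$-sparse formula with $k$ variables, where $k$ is sufficiently large, and let

$$H^2k^2\le n\le2^{\varepsilon k}. \tag{4}$$

The number of tokens is at most $R=2kq^{d+1}=Hk/(4\lambda)$.

Halve all the intervals of $\mu_0$ repeatedly until their number $N$ satisfies

$$n/(Hk)\le N<2n/(Hk).$$

Then $N\ge R$, and their length $2^{-b}$ satisfies $2^b\le2^{b_0}n$. Label these intervals with the tokens in cyclic order. Each token labels at least $N/(2R)$ intervals.

Let $L$ be the power of 2 in $[16n,32n)$, and put $u=2^{-b}/(L^2q^m)$. If the interval beginning at $j2^{-b}$ has label $(\ell,r)$, move its mass uniformly onto its dyadic subinterval

$$[uz,\ uz+u/L),\qquad z=jL^2q^m+Lr+1.$$

Call the result $\mu_{\Phi,n}$. It is elementary of depth

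$$b'=b+3\log_2L+m\log_2q\le b_0+15+4\varepsilon k+(d+1)k\log_2q\le Hk. \tag{5}$$

Since $Hk\le n$, truncation leaves every coefficient in its subinterval.

Take $\rho=1$. An item whose weight and profit lie in the same subinterval carries the token of that subinterval. All other items are clear.

**LEMMA 4.** *If $\Phi$ is satisfiable, then with probability at least $2^{-6\varepsilon k}$ the carriers in every optimal set for $K(n,\mu_{\Phi,n})$ give a satisfying assignment.*

**PROOF.** For each good $t$, use (∗) to fix $k$ distinct tokens with sum $t$. A given item carries a given token with probability at least $1/(2RN)\ge\lambda/n$.

Search for the $k$ tokens in turn, each time revealing only the least index of an item carrying the token. Given the earlier successful searches, the items not yet found are independent, and there are at least $n/2$ of them. Each is conditioned only on not carrying certain earlier tokens, which cannot decrease its chance of carrying the next one. Hence all $k$ tokens are carried with probability at least $(1-e^{-\lambda/2})^k$.

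When they are, let $T_0$ be the set found. Then (3) defines an interval of capacities of length $u/4$. It lies in $[0,n)$, because all weights are less than 1 and $u(z_i+1)\le1$ for every carrier. Its endpoints are multiples of $2^{-n}$, so it has probability $u/(4n)$. The intervals for different $t$ are disjoint, since $z(T_0)\equiv k+Lt\pmod{L^2q^m}$.

There are $(q-4)^m$ good numbers. By Lemmas 3 and 2, the required probability is at least

$$(q-4)^m(1-e^{-\lambda/2})^k\,\frac u{4n}\ \ge\ 2^{-\varepsilon k}\,2^{-b_0-12}\,n^{-4}\ \ge\ 2^{-6\varepsilon k}.\qquad∎$$

Put $\gamma=\varepsilon/H$.

**LEMMA 5.** *Assume ETH. Let $A$ be an exact algorithm, and let $\mu_0$ be elementary of depth $b_0$ and obey a slow modulus $\omega$. For arbitrarily large $n$ there is an elementary distribution $\mu_1$ of depth $n$ such that*

(i) *$\mu_1$ obeys $\omega$ and agrees with $\mu_0$ on dyadic intervals of length $2^{-b_0}$;*

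(ii) *every dyadic interval of length $2^{-n}$ has $\mu_1$-mass at most $n^{-1/2}$;*

(iii) *the expected time of $A$ on $K(n,\mu_1)$ exceeds $2^{\gamma\kappa(n)}$.*

**PROOF.** The definition of $\kappa$ and the inequality $\omega\le1$ give $\kappa(n)\le\kappa(n+1)\le\kappa(n)+1$. Also $\kappa(n)/\log n\to\infty$. So for every large $k$ there is $n=n(k)$ with $\kappa(n)=Hk$, and it satisfies (4).

We claim that $\mu_{\Phi,n(k)}$ has properties (i) and (ii) for every $\Phi$. Its intervals have mass

$$1/N\le Hk/n\le\min\{n^{-1/2},\ \omega(2^{-Hk})\},$$

which gives (ii). Dyadic intervals of length at least $2^{-b}$ have kept their masses. Those of length between $2^{-b'}$ and $2^{-b}$ have mass at most $1/N$, which is at most $\omega(2^{-b'})$ by (5). Each further halving of an interval halves its mass and at most halves $\omega$. This proves (i).

If the lemma is false, then for all large $k$ and all $\Phi$, the expected time of $A$ on $K(n(k),\mu_{\Phi,n(k)})$ is at most $2^{\varepsilon k}$. Consider the following test for satisfiability, which needs no knowledge of $\omega$.

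For every $n$ satisfying (4), generate $\lceil2^{8\varepsilon k}\rceil$ independent copies of $K(n,\mu_{\Phi,n})$. Run $A$ on each for at most $2^{8\varepsilon k}$ steps. Accept if the carriers in some output give a satisfying assignment.

An unsatisfiable formula is never accepted. For a satisfiable formula and $n=n(k)$, Lemma 4 and Markov's inequality show that each trial succeeds with probability at least $2^{-6\varepsilon k}-2^{-7\varepsilon k}$. So the test accepts with probability tending to 1.

Generating and decoding a problem take time polynomial in $n$. The whole test therefore takes time $O(2^{C\varepsilon k})$ with an absolute constant $C$. Choosing $\varepsilon<\delta/C$ contradicts ETH. ∎

List the exact algorithms as $A_1,A_2,\dots$, each appearing infinitely often. Start with the uniform distribution, which obeys $\omega$. Applying Lemma 5 successively, we obtain $n_1<n_2<\cdots$ and distributions $\mu_s$ of depth $n_s$. The expected time of $A_s$ on $K(n_s,\mu_s)$ exceeds $2^{\gamma\kappa(n_s)}$, and no later step changes the law of the first $n_s$ digits.

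These consistent laws define a random binary sequence. By (ii) its law has no atoms, so the sequence is almost surely not eventually constant. It is therefore the binary expansion of a number with a continuous distribution $\mu$ on $[0,1)$. This distribution obeys $\omega$, and $K(n_s,\mu)$ has the same law as $K(n_s,\mu_s)$. Theorem 1 follows.

**5.** To prove Theorem 2 we use the theorem of Impagliazzo and Levin [21], [19, Chapter 5]. It states that if every language in NP is easy on the average under the uniform distribution, then the same is true under all polynomial time samplable distributions.

Let $\mathcal U\in\mathrm{NP}$ be the following bounded halting language. Its words have the form $\sigma yy'$, where $\sigma$ is a self-delimiting code of a nondeterministic machine and of a number $l$ written in binary, $|y|=l$, and the machine accepts $y$ within $|\sigma yy'|$ steps.

For a fixed machine, $|\sigma|=O(\log l)$. Conditioning a uniform word on the prefix $\sigma$ thus increases any error probability by at most a polynomial factor. Since the padding $y'$ can be chosen at random, it suffices to decide $\mathcal U$ on uniform words of length $2^s$, with error at most $\eta$, in time polynomial in $2^s$ and $1/\eta$.

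The tableau proof of the Cook–Levin theorem gives a constant $d$ and $d$-sparse formulas $\Phi_s$ with $k,m=2^{O(s)}$ and the following property. A word $y$ of length $2^s$ belongs to $\mathcal U$ if and only if $y$, assigned to the first $2^s$ variables, extends to a satisfying assignment. The formula consists of translates of finitely many patterns of clauses. So, with the natural numbering, $k$, $m$ and any set $S_\ell$ can be computed in time polynomial in $s$.

Let $q$ be the least power of 2 with $q\ge8m$. Then at least half of the integers in $[0,q^m)$ are good. A token of a variable $j<2^s$ is *admissible* if its digit in position $j$ is odd for the positive literal and even for the negative one. All tokens of other variables are admissible.

Fix a rule that turns $O(s)$ random bits into an admissible token and can produce each of them. For example, choose a literal and its at most $d+1$ digits, and correct one parity if necessary. With a large integer constant $C\ge4$, put

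$$n=2^{Cs},\quad L=16n,\quad \xi_s=16^{-s},\quad x_s=\frac{1+\xi_s}4,\quad \rho_s=8x_s,\quad u=\frac{\xi_s}{4L^2q^m}.$$

Then $x_s/u$ is a multiple of $L^2q^m$. To a token $(\ell,r)$ assign $z=x_s/u+Lr+1$ and the two dyadic intervals

$$I=[uz,\ uz+u/L),\qquad I'=[\rho_suz,\ \rho_suz+u/L).$$

We call them *lower* and *upper* intervals of *level* $s$. They satisfy

$$I\subset[x_s,\ x_s+\xi_s/64)\subset(0.25,0.27),\qquad I'\subset\rho_sI\subset(0.5,0.57).$$

Define $\nu$ as follows. Choose a level $s\ge1$ with probability $2^{-s}$, then a token by the fixed rule, then one of its two intervals with equal probabilities, and finally a uniform point of that interval. As a countable mixture of uniform distributions, $\nu$ has a density.

Its first $N$ digits can be sampled in time polynomial in $N$. If $s>N$, they are those of $1/4$ or $1/2$, and $s$ need not be determined. If $s\le N$, the left endpoint of the interval is a sum of a bounded number of terms, each an $O(s)$-bit integer times a power of 2 with an $O(s)$-bit exponent. The positions of its nonzero binary digits can therefore be computed in time polynomial in $s$. The digits not fixed by the interval are fair coin tosses.

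An item takes its weight from $I$ and its profit from $I'$, both through a given admissible token of level $s$, with probability at least $2^{-O(s)}$. This bound does not depend on $C$. We can thus fix $C$ so that, for all $s$, we have $n\ge2k$ and $2^{-n}\le u/L$, and any $k$ prescribed admissible tokens all occur in this way among $n$ items with probability at least $1/2$.

**LEMMA 6.** *With the parameters of level $s$ and $\rho=\rho_s$, every item of $K(n,\nu)$ is clear or carries an admissible token of $\Phi_s$.*

**PROOF.** Unless the weight $a$ comes from a lower interval and the profit $c$ from an upper one, we have $a-c/\rho>0.1$, and the item is clear. In the remaining case let $s'$ be the level of the weight and $s''$ that of the profit.

Suppose first that $s,s',s''$ are not all equal, and put $\xi=\max\{\xi_s,\xi_{s'},\xi_{s''}\}$. We have

$$2(\rho_{s''}x_{s''}-\rho_sx_{s'})=(2\xi_{s''}-\xi_s-\xi_{s'})+(\xi_{s''}^2-\xi_s\xi_{s'}).$$

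The first bracket is at least $15\xi/16$ if $\xi_{s''}=\xi$, and at most $-7\xi/8$ otherwise. The second has absolute value at most $\xi/16$. Even after truncation, $c$ is within $3\xi/64$ of $\rho_{s''}x_{s''}$, and $\rho_sa$ is within $3\xi/64$ of $\rho_sx_{s'}$. Hence $|c-\rho_sa|\ge\xi/4\ge\rho_su$, and the item is clear.

Now let $s'=s''=s$. Truncation leaves both numbers in their intervals. If the two values of $z$ coincide, label the item with the token used for its weight; it then carries that token. Otherwise they differ by at least $L$, and the item is clear. ∎

Given a word $y$ of length $2^s$, make the following trial.

1. Sample the $n$ items of $K(n,\nu)$, keeping their labels.
2. Choose $t$ uniformly among the good numbers with $t_j\equiv y_j\pmod2$ for all $j<2^s$.
3. Put $z=kx_s/u+k+Lt$, and choose $w$ uniformly among the multiples of $2^{-n}$ satisfying (3).
4. Run the assumed knapsack algorithm with error parameter $\eta'$. Accept if the carriers in its output give a satisfying assignment extending $y$.

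A word outside $\mathcal U$ is never accepted. If $y\in\mathcal U$, then by (∗) the number $t$ is a sum of $k$ admissible tokens. With probability at least $1/2$ they are carried by a set $T_0$ of $k$ items, and then $z(T_0)=z$. By Lemmas 6, 3 and 2, every optimal set in this case gives a satisfying assignment. It extends $y$, by admissibility and the last assertion of Lemma 2.

It remains to bound the probability that the knapsack algorithm errs. All capacities in step 3 are less than $n$, because $a(B)\le0.57n$ and $k\le n/2$. Each word $y$ corresponds to equally many good numbers, so for uniform $y$ the number $t$ is uniform among all good numbers. Given the items, $w$ is therefore uniform on a set whose probability in $K(n,\nu)$ is at least

$$\frac{q^mu}{8n}=\frac1D,\qquad D=32nL^216^s=2^{O(s)}.$$

Hence the algorithm errs in a trial with probability at most $D\eta'$.

Make $J=\lceil\log_2(2/\eta)\rceil$ trials, independent given $y$, with $\eta'=\eta/(2JD)$, and accept if any trial accepts. The error probability is at most $2^{-J}+JD\eta'\le\eta$, and the time is polynomial in $2^s$ and $1/\eta$. This proves Theorem 2.

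**6.** For Theorem 3 the encoding must work for nearly every sample. We add items that fill most of the capacity at no loss, and we charge a small loss for each token. Unused capacity will make up for tokens that are missing from the sample.

Take $d,\delta$ from Gap-ETH, and choose $q$ with $q^{\delta/d}\ge2^{d+8}$. Put $\beta=1/((d+1)\log_2q)$, and choose an integer $\lambda$ with $(q^{d+1}e^{-\lambda})^\beta\le1/4$.

Let $\Phi$ be $d$-sparse with $k$ variables, $k$ large. Let $R$ be the least power of 2 with $R\ge2kq^{d+1}$. List all tokens, with repetitions if necessary, as $(\ell_j,r_j)$, $2\le j\le R+1$. Put

$$n=16\lambda R^2,\qquad L=100R,\qquad\theta=4^k.$$

Take a prime $M\in(q^m,2q^m)$; one can be found in randomized polynomial time. Choose $g$ uniformly among the nonzero residues modulo $M$. Independently, choose $W$ uniformly among the $M$ consecutive integers beginning with $M\lceil0.12nL\rceil$. Define

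$$z_j=M(L+j),\qquad z_j'=2z_j\qquad(j=0,1),$$

$$z_j=M(L+2j)+(gr_j\bmod M),\qquad z_j'=2(z_j-\theta)\qquad(2\le j\le R+1).$$

The $z_j$ lie in $[ML,1.03ML]$ and increase by at least $M$ at each step.

Consider the integer knapsack problem with capacity $W$ whose $2n$ coefficients are drawn independently as follows. Each of $z_0,z_0',z_1,z_1'$ has probability $1/8$, and each other $z_j$ or $z_j'$ has probability $1/(4R)$. We call the list of chosen symbols the *pattern*. It is independent of $g$ and $W$.

This problem is equivalent to one of the required form. Let $u$ be $n/(32W)$ truncated to $n$ places. Since $W=2^{O(k)}$ and $n\ge k^2$, we have $Wu\le n/32<(W+1)u$. Multiply each possible coefficient by $u$; all the results are less than $0.6$. Spread the mass of each result uniformly over the interval of length $2^{-n}$ to its right. We obtain a continuous distribution $\mu$, depending on $\Phi,M,g,W$. The problem $K(n,\mu)$ with capacity $n/32$ has the same feasible and optimal sets as the integer problem.

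Call an item with $(a_i,c_i)=(z_j,z_j')$ a *filler* if $j\le1$, and a *carrier* of $(\ell_j,r_j)$ if $j\ge2$. Let $B=\{i:c_i/2>a_i\}$. For a feasible $X$, define the *loss*

$$\Lambda(X)=W-a(X)+\sum_{i\in X\triangle B}|c_i/2-a_i|.$$

Then $c(X)/2=W+c(B)/2-a(B)-\Lambda(X)$, so the optimal sets are those of least loss.

The quantity $|c_i/2-a_i|$ is 0 for a filler and $\theta$ for a carrier. For every other item it is at least $M/2>(k+1)\theta$. The set $B$ consists of the items $(z_j,z'_{j'})$ with $j'>j$.

Let $h$ be the residue of $W-a(B)$ modulo $M$. Given the pattern and $g$, it is uniform.

**LEMMA 7.** *If every assignment violates at least $\delta k$ clauses, then a feasible set of loss less than $(k+1)\theta$ exists with probability at most $2^{-k}$.*

**PROOF.** Such a set consists of $B$, some fillers and at most $k$ carriers. Hence $h\equiv\sigma+gt\pmod M$, where $0\le\sigma<(k+1)\theta$ is the unused capacity and $t$ is a sum of at most $k$ tokens. We count the possible $t$.

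There are $\binom{3k}k\le8^k$ multisets of at most $k$ literals. Fix one, and suppose that it omits $f$ variables. Deleting at most $f$ literals leaves one literal for each of the other variables. These literals leave at least $\delta k$ clauses uncovered. The sets $S_\ell$ of the original multiset therefore miss at least

$$f+\max\{0,\ \delta k-df\}\ge\delta k/d$$

positions.

A position covered $n_j>0$ times has at most $n_jq\le2^{n_j}q$ possible digit sums, and $\sum n_j\le(d+1)k$. Thus there are at most $2^{(d+4)k}q^{m-\delta k/d}$ possible $t$ in all. Since $(k+1)\theta\le8^k$ and $M>q^m$, the probability is at most $2^{(d+7)k}q^{-\delta k/d}\le2^{-k}$. ∎

**LEMMA 8.** *If $\Phi$ is satisfiable, then a feasible set of loss less than $(k+1)\theta$ exists with probability at least $1-2^{2-k}$.*

**PROOF.** Fix a satisfying assignment. Call a true literal *deficient* if one of its tokens has no carrier. An item carries a given token with probability at least $(4R)^{-2}=\lambda/n$, and these events are disjoint for different tokens. So the probability that at least $\beta k$ literals are deficient is at most

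$$2^k(q^{d+1}e^{-\lambda})^{\lceil\beta k\rceil}\le2^{-k}.$$

An item belongs to $B$ with probability $7/64-1/(32R)$, and is a filler of a given kind with probability $1/64$. By Hoeffding's inequality, except with probability $e^{-\Omega(n)}\le2^{-k}$, we have $6.9n/64\le|B|\le7.1n/64$ and there are at least $0.9n/64$ fillers of each kind. Fix a pattern with these properties and with fewer than $\beta k$ deficient literals.

Let $\Sigma$ be the set of $t\in[0,q^m)$ whose digits vanish on $S_\ell$ for every deficient $\ell$. By (∗), each such $t$ is the sum of the tokens of at most $k$ carriers. Moreover,

$$|\Sigma|/M\ge\tfrac12q^{-(d+1)\beta k}=2^{-k-1}.$$

Consider the residues $g^{-1}(h-\sigma)$ for $0\le\sigma<\theta$. Any two of them form a uniformly distributed pair of distinct residues. The number of them lying in $\Sigma$ therefore has mean at least $2^{k-1}$ and variance at most its mean. By Chebyshev's inequality it is positive, except with probability at most $2^{1-k}$.

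In that case there are $\sigma<\theta$ and a set $T$ of at most $k$ carriers such that

$$V=(W-a(B)-a(T)-\sigma)/M$$

is an integer. We have $W/(ML)=7.68n/64+O(1)$, while $a(B)/(ML)$ lies between $6.9n/64$ and $7.32n/64$. Also $(a(T)+\sigma)/(ML)=O(k)=o(n)$. Hence

$$0.3n/64\le V/L\le0.8n/64.$$

Put $i_1=V\bmod L$ and $i_0=\lfloor V/L\rfloor-i_1$, so that $V=i_0L+i_1(L+1)$. Since $L=O(\sqrt n)$, both numbers lie between 0 and $0.9n/64$. Add $i_0$ fillers of weight $z_0$ and $i_1$ fillers of weight $z_1$ to $B\cup T$. The resulting set has weight $W-\sigma$ and loss $\sigma+|T|\theta<(k+1)\theta$. ∎

Let $\varepsilon\le1/2$ be a small positive rational number. Since $\sqrt n=O(k)$, we can choose $\gamma>0$ so that $\gamma\sqrt n\le\varepsilon k$. Suppose that an algorithm violates Theorem 3 for this $\gamma$. Then, for all large $k$ and all the distributions just constructed, it finds an optimal set within $2^{\varepsilon k}$ steps with probability at least $2^{-\varepsilon k}$.

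Given $\Phi$, repeat the construction independently $\lceil4\cdot2^{\varepsilon k}\rceil$ times, running the algorithm for at most $2^{\varepsilon k}$ steps each time. Accept if some output is feasible and has loss less than $(k+1)\theta$.

By Lemma 8, a satisfiable formula passes each trial with probability at least $2^{-\varepsilon k}-2^{2-k}$, and so is accepted with probability greater than $3/4$. By Lemma 7, a formula in which every assignment violates at least $\delta k$ clauses is accepted with probability $o(1)$. The test takes time $O(2^{C\varepsilon k})$ with an absolute constant $C$. For $\varepsilon<\delta/C$ this contradicts Gap-ETH, and Theorem 3 follows.

## References

1. V. Lifschitz, *The efficiency of an algorithm of integer programming: a probabilistic analysis*, Proc. Amer. Math. Soc. **79** (1980), 72–76.

2. A. V. Goldberg and A. Marchetti-Spaccamela, *On finding the exact solution of a zero-one knapsack problem*, Proc. 16th ACM Sympos. Theory of Computing, 1984, pp. 359–368.

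3. R. Beier and B. Vöcking, *Random knapsack in expected polynomial time*, J. Comput. System Sci. **69** (2004), 306–329.

4. G. L. Nemhauser and Z. Ullmann, *Discrete dynamic programming and capital allocation*, Management Sci. **15** (1969), 494–505.

5. R. Beier, H. Röglin and B. Vöcking, *The smoothed number of Pareto optimal solutions in bicriteria integer optimization*, Proc. 12th IPCO, Lecture Notes in Comput. Sci., vol. 4513, Springer, 2007, pp. 53–67.

6. H. Röglin, *Smoothed analysis of Pareto curves in multiobjective optimization*, arXiv:2010.11064, 2020.

7. V. Chvátal, *Hard knapsack problems*, Oper. Res. **28** (1980), 1402–1411.

8. R. Impagliazzo and M. Naor, *Efficient cryptographic schemes provably as secure as subset sum*, J. Cryptology **9** (1996), 199–216.

9. M. Li and P. Vitányi, *Average case complexity under the universal distribution equals worst-case complexity*, Inform. Process. Lett. **42** (1992), 145–149.

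10. L. A. Levin, *Average case complete problems*, SIAM J. Comput. **15** (1986), 285–286.

11. N. Livne, *All natural NP-complete problems have average-case complete versions*, Comput. Complexity **19** (2010), 477–499.

12. R. E. Gomory, *On the relation between integer and noninteger solutions to linear programs*, Proc. Nat. Acad. Sci. U.S.A. **53** (1965), 260–265.

13. R. Karp, *Reducibility among combinatorial problems*, Complexity of Computer Computations, Plenum Press, New York, 1972.

14. V. Guruswami, D. Micciancio and O. Regev, *The complexity of the covering radius problem*, Comput. Complexity **14** (2005), 90–121.

15. R. Impagliazzo, R. Paturi and F. Zane, *Which problems have strongly exponential complexity?*, J. Comput. System Sci. **63** (2001), 512–530.

16. I. Dinur, *Mildly exponential reduction from gap 3SAT to polynomial-gap label-cover*, ECCC Report TR16-128, 2016.

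17. P. Manurangsi and P. Raghavendra, *A birthday repetition theorem and complexity of approximating dense CSPs*, Proc. 44th ICALP, 2017, Article 78.

18. C. H. Papadimitriou and M. Yannakakis, *Optimization, approximation, and complexity classes*, J. Comput. System Sci. **43** (1991), 425–440.

19. A. Bogdanov and L. Trevisan, *Average-case complexity*, Found. Trends Theor. Comput. Sci. **2** (2006), 1–106; arXiv:cs/0606037.

20. A. Pajor, *Sous-espaces $\ell_1^n$ des espaces de Banach*, Hermann, Paris, 1985.

21. R. Impagliazzo and L. A. Levin, *No better ways to generate hard NP instances than picking uniformly at random*, Proc. 31st IEEE Sympos. Foundations of Computer Science, 1990, pp. 812–821.
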